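\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
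\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\kx}{\kappa_{\cX}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\kl}{kl}

\title{\textbf{Optimal variance-sensitive Thompson sampling\\for generalised linear bandits, without a warm-up}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variant of Thompson sampling for generalised linear bandits whose regret on any compact action set is $O(d\sqrt{\nu_\star n})$ plus a term polylogarithmic in the horizon $n$, where $\nu_\star$ is the variance of the optimal arm. The leading term is optimal up to a universal constant. The algorithm has no warm-up, reads each reward once, and calls a linear optimisation oracle $\tilde O(d)$ times in total. We also prove a variance-sensitive bound for ordinary Thompson sampling with rank-one updates and no warm-up, which answers a question of Perneczky, Abeille and Janz.
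\end{abstract}

\section{Introduction}

Thompson sampling explores by acting greedily on a randomly perturbed estimate \citep{thompson}. In linearly parametrised problems each decision is then a linear optimisation, whereas maximising an upper confidence bound can be intractable. The classical frequentist analyses pay for this with an extra factor of $\sqrt d$ in the regret \citep{agrawal,abeille17}, which can be avoided on smooth, strongly convex action sets \citep{abeille25}.

This paper concerns generalised linear bandits \citep{filippi}, where the regret should scale with the variance $\nu_\star$ of the optimal arm. In the logistic case, \citet{abeille21} proved a local minimax lower bound of order $d\sqrt{\nu_\star n}$. Optimistic algorithms achieve $d\log(n)\sqrt{\nu_\star n}+\tilde O(\kappa d^2)$, where $\kappa$ is the inverse of the smallest variance \citep{abeille21,lee,zhang}. For Thompson sampling, \citet{perneczky} repaired arguments of \citet{faury} and \citet{janz} and obtained $\tilde O(d^{3/2}\sqrt{\nu_\star n}+\kappa d^3)$. Their algorithm begins with a warm-up that repeatedly maximises a quadratic form over the action set. They ask whether the warm-up can be removed while keeping streaming updates.

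We remove the warm-up and improve both terms, obtaining expected regret
\[
  C d\sqrt{\nu_\star n}+\tilde O(\kappa d^2)
\]
with $C$ universal (Theorem~\ref{thm:main}). To our knowledge, no earlier algorithm for general action sets, efficient or not, matches the variance-sensitive lower bound up to a constant. Our algorithm modifies the sampling rule, so we separately settle the question for the usual rule (Theorem~\ref{thm:plain}).

The closest work is that of \citet{gopalan}, who attains $O(d\sqrt n)$ expected regret in \emph{linear} bandits with one oracle call per round; \citet{wang} obtains that rate by elimination. Three devices used here appear in Gopalan's paper: freezing the sampling mean over a stage, offsetting estimation errors by the gaps, and comparing the error with a Gaussian in convex order. That analysis needs linear mean rewards and a known sub-Gaussian scale, and this scale can be far larger than $\sqrt{\nu_\star}$.

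To handle the link and the unknown variance, we draw only $\tilde O(d)$ arms per stage, play each repeatedly, and regress on the inverted empirical means. Having so few arms keeps the bias small. The work lies in showing that they still form a good design, with no logarithmic loss. Regression on transformed means goes back to \citet{berkson}, and setting a sample size from a first sample to \citet{stein}. We also use the absolute perturbations of \citet{kitamura}, a gap-normalised Gaussian width as in \citet{wagenmaker}, and discounted design matrices, which are familiar from non-stationary bandits \citep{russac}.

\section{Problem setting}

We work in the model of \citet{perneczky}.

\paragraph{Natural exponential family.}
Take a non-degenerate distribution $Q$ on $\R$ whose cumulant generating function $\psi$ is finite on an open interval $\cU$. For $u\in\cU$, the distribution $P_u(\mathrm dy)=e^{uy-\psi(u)}Q(\mathrm dy)$ has mean $\mu(u)=\psi'(u)$ and variance $\nu(u)=\psi''(u)>0$.

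\paragraph{Bandit environment.}
The learner knows the family, the horizon $n$, a nonempty compact subset $\cX$ of the unit ball of $\R^d$, and a bound $b>0$ with $[-b,b]\subset\cU$. The parameter $\theta_\star$ is unknown and satisfies $\norm{\theta_\star}_2\le b$. In round $t$ the learner plays $X_t\in\cX$ and receives a reward $Y_t$ whose conditional law is $P_{\ip{X_t}{\theta_\star}}$. Let $x_\star$ maximise $\ip{x}{\theta_\star}$ over $\cX$, and put $u_\star=\ip{x_\star}{\theta_\star}$ and $\nu_\star=\nu(u_\star)$. The regret is
\[
  R_n=\sum_{t=1}^n\bigl(\mu(u_\star)-\mu(\ip{X_t}{\theta_\star})\bigr).
\]
Ties are always broken by a fixed measurable rule.

\paragraph{Problem-specific quantities.}
Fix $B>b$ with $[-B,B]\subset\cU$, and set
\[
  M=\sup_{|u|\le B}\frac{|\nu'(u)|}{\nu(u)},\qquad
  L=1\vee\sup_{|u|\le B}\nu(u),\qquad
  \kappa=1\vee\sup_{|u|\le B}\frac1{\nu(u)}.
\]
Let $r=1\wedge(B-b)\wedge(1/M)$ and $\Delta=\mu(b)-\mu(-b)$. Finally, define
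\[
  \kx=1\vee\max_{x\in\cX}\frac1{\nu(\ip{x}{\theta_\star})}\le\kappa,
  \qquad
  D=d\wedge\log(e|\cX|),
\]
so that $D=d$ when $\cX$ is infinite.

\section{Algorithm and main result}

\paragraph{Scalar estimate.}
Given rewards from a single arm with average $\bar Y$, their \emph{scalar estimate} is
\[
  \hat u=\mu^{-1}\bigl(\mu(-B)\vee\bar Y\wedge\mu(B)\bigr)\in[-B,B].
\]

\paragraph{Algorithm.}
Fix $\delta\in(0,1/4]$ and let $\ell=\lceil\log((1+b^2L)n/\delta)\rceil$. The parameters are
\[
  N=256d\ell,\qquad S=\lceil\log_4\ell\rceil,\qquad
  q=e^{-1/(32d)},\qquad \wmin=\frac{N(S+1)}{r^2},
\]
and the scales $\sigma_s=\gamma2^s\sqrt{\log(1/\delta)/\ell}$, where $\gamma$ is a large universal constant. The proof takes $\gamma=2^{22}$; no constant has been optimised.

The algorithm runs in stages $k=0,1,\dots$ until round $n$. Stage $k$ has a fixed centre $\bar\theta_k$, with $\bar\theta_0=0$, and consists of \emph{sweeps} $s=0,\dots,k\wedge S$. Sweep $s$ has \emph{cap} $T=8^{k-s}$. It starts from $G_0=b^{-2}I$ and makes $N$ \emph{draws}, the $j$th of which goes as follows.
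\begin{enumerate}
  \item \emph{Sampling.} With a fresh $\eta_j\sim\cN(0,I_d)$, set $\zeta_j=\sigma_sG_{j-1}^{-1/2}\eta_j$ and choose
  \[
    A_j\in\argmax_{x\in\cX}\ \ip{x}{\bar\theta_k}+|\ip{x}{\zeta_j}|.
  \]
  \item \emph{First run.} Play $A_j$ repeatedly, and let $\hat u_{j,t}$ be the scalar estimate of the first $t$ of these rewards. Stop at the first $t$ such that either $t=T$, or
  \[
    t\,\nu(\hat u_{j,t})\ge\wmin
    \quad\text{and}\quad
    t\,\nu(\hat u_{j,t})\norm{A_j}_{G_{j-1}^{-1}}^2\ge1.
  \]
  Call this time $\tau_j$. Set $w_j=\tau_j\nu(\hat u_{j,\tau_j})$ and $G_j=q(G_{j-1}+w_jA_jA_j\tran)$.
  \item \emph{Second run.} Play $A_j$ a further $\tau_j$ times, and let $Z_j$ be the scalar estimate of these new rewards.
\end{enumerate}
At the end of the stage, summing over the draws of all its sweeps, compute
\[
  V=b^{-2}I+\sum_jw_jA_jA_j\tran,\qquad
  \hat\theta=V^{-1}\sum_jw_jZ_jA_j.
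\]
The next centre is $\bar\theta_{k+1}=\hat\theta$ if $\max_{x\in\cX}|\ip{x}{\hat\theta}|\le3b$, and $\bar\theta_{k+1}=0$ otherwise.

\paragraph{Main result.}
The algorithm satisfies the following guarantee.

\begin{theorem}[Regret bound]\label{thm:main}
There is a universal constant $C$ such that, for every $n\ge1$ and $\delta\in(0,1/4]$, with probability at least $1-\delta$,
\[
  R_n\le C\sqrt{\nu_\star n\,dD\log(1/\delta)}
  +C\Bigl(1+\frac br\Bigr)\frac{\Delta\kx d^2\ell^4}{r^2}.
\]
The same bound holds for $\E R_n$. In particular, with $\delta=1/4$,
\[
  \E R_n=O\Bigl(\sqrt{\nu_\star n\,d\,\bigl(d\wedge\log(e|\cX|)\bigr)}\Bigr)+\tilde O(\kx d^2),
\]
where the first term hides only a universal constant.
\end{theorem}

\begin{remark}[Computation]
Choosing $A_j$ takes two linear optimisations, at $\bar\theta_k\pm\zeta_j$, and the test at the end of a stage takes two more. The proof shows that there are at most $\ell$ stages, so there are $O(d\ell^2\log\ell)$ oracle calls in all. The matrices need one rank-one update per draw, the runs need only a running average, and the memory is $O(d^2)$. The algorithm does not use $\kappa$ or $\nu_\star$, and it recentres from the first stage onwards. The analysis does charge the early stages at the worst-case rate.
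\end{remark}

\begin{remark}[Sharpness]
For logistic bandits on the unit sphere and $n\ge d^2/\nu_\star$, every policy has expected regret $\Omega(d\sqrt{\nu_\star n})$ at some parameter near $\theta_\star$ whose optimal arm has comparable variance \citep[Theorem~2]{abeille21}. The leading term for $D=d$ is therefore optimal. The second term has the same order in $\kappa$ and $d$ as for optimistic algorithms, but a higher power of the logarithm. For finite $\cX$, the leading term has the rate that \citet{mason} obtain for logistic bandits using a warm-up and optimal designs. Here $\log(1/\delta)$ multiplies $\log|\cX|$, so we claim no improvement on their bound for small $\delta$.
\end{remark}

\paragraph{Ordinary Thompson sampling.}
Our second result concerns the usual rule, which recentres and resamples in every round. It allows compact action sets $\cX_t$ in the unit ball that depend on the past. Write $u_{\star,t}=\max_{x\in\cX_t}\ip{x}{\theta_\star}$ and $\nu_{\star,t}=\nu(u_{\star,t})$, and define the regret with $u_{\star,t}$ in place of $u_\star$.

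\begin{assumption}[Online ellipsoid]\label{ass:online}
There are constants $\lambda\ge L$ and $\beta\ge1$, and estimates $\hat\theta_t$ computed from the first $t$ rounds with $\norm{\hat\theta_t}_2\le b$, such that with probability at least $1-\delta$, for all $0\le t\le n$,
\[
  \norm{\hat\theta_t-\theta_\star}_{H_t}\le\beta,
  \qquad\text{where}\quad
  H_t=\lambda I+\sum_{i=1}^t\nu(\ip{X_i}{\hat\theta_i})X_iX_i\tran.
\]
\end{assumption}

Suppose that $\cU=\R$ and $|\nu'|\le R\nu$ everywhere, as in the logistic and Poisson models, and enlarge $R$ so that $R\ge1/b$. By \citet[Theorem~1]{zhang}, the one-pass online mirror descent estimator satisfies Assumption~\ref{ass:online} with $\lambda=(1+Rb)\max\{14dR^2,6RbL\}$ and $\beta^2=O(\lambda b^2+(1+Rb)^2d\ell)$. These are the ellipsoids that \citet{perneczky} found insufficient for their argument.

\begin{theorem}[No warm-up for the usual rule]\label{thm:plain}
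Suppose Assumption~\ref{ass:online} holds. In every round $t\ge1$, draw a fresh $\eta_t\sim\cN(0,I_d)$ and take
\[
  \theta_t=\hat\theta_{t-1}+\beta H_{t-1}^{-1/2}\eta_t,\qquad
  X_t\in\argmax_{x\in\cX_t}\ip{x}{\theta_t}.
\]
Let $\Gamma=\sqrt d+\sqrt{2\log(n/\delta)}$. For a universal constant $C$, with probability at least $1-6\delta$,
\[
  R_n\le C\beta\Gamma\Bigl(d\ell\sum_{t=1}^n\nu_{\star,t}\Bigr)^{1/2}
  +\frac{C\kappa L\beta^2\Gamma^2d\ell}{r}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:plain}, uses the $L^1$ form of the Gaussian Poincar\'e inequality alongside the $L^2$ form used by \citet{perneczky}.

\section{Proof of main result}

Below, $C$ is a universal constant that may change from line to line. Write $p=\log(1/\delta)$. The definitions give $\ell\ge2$, $e^{-\ell}\le\delta/n$ and
\begin{equation}\label{eq:params}
  1\le p\le\ell,\qquad \ell\le4^S\le4\ell,\qquad S+1\le2^S\le2\sqrt\ell,\qquad \sigma_s^2\le4\gamma^2\ell.
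\end{equation}
If $n<N$, then $R_n\le\Delta N$ and there is nothing to prove. So assume $n\ge N$, and let $K\ge0$ be the least integer with $N8^K\ge n$. Then $N8^K\le8n$ and $K+1\le\ell$. For the analysis we let the algorithm run to the end of stage $K$. The caps of all draws in stages $0,\dots,K$ sum to at most $(8/7)^2N8^K\le11n$.

Let $g(x)=u_\star-\ip{x}{\theta_\star}\in[0,2b]$. We measure the error of a centre by
\[
  E(\theta)=\max_{x\in\cX}\bigl\{|\ip{x}{\theta-\theta_\star}|-g(x)/2\bigr\}\ge0,
  \qquad E_k=E(\bar\theta_k).
\]
We have $E(0)\le b$, while an estimate rejected at the end of a stage has $E(\hat\theta)>3b-b-b=b$. Hence, if $\hat\theta$ is the estimate from stage $k$,
\begin{equation}\label{eq:reset}
  E_{k+1}\le E(\hat\theta),\qquad\text{and}\qquad E_k\le4b\ \text{ for all }k.
\end{equation}
The plan is to show that $E_k$ contracts from stage to stage, and then to bound the regret of a stage in terms of $E_k$.

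Since $|(\log\nu)'|\le M\le1/r$ on $[-B,B]$, we have the usual self-concordant comparison
\begin{equation}\label{eq:sc}
  \nu(v)\le e\,\nu(u)\qquad\text{for all }u,v\in[-B,B]\text{ with }|u-v|\le r.
\end{equation}
All that we need about the rewards is in the next lemma, proved in Appendix~\ref{app:scalar}.

\begin{lemma}[Scalar estimate]\label{lem:scalar}
Let $|u|\le b$, and let $\hat u$ be the scalar estimate of $t$ independent samples from $P_u$. Put $a=t\nu(u)$ and $\xi=(-r)\vee(\hat u-u)\wedge r$.
\begin{enumerate}[label=(\roman*)]
  \item For $0<z\le r$ and $y>0$,
  \[
    \Prob\bigl(|\hat u-u|\ge z\ \text{ and }\ t(\nu(u)\vee\nu(\hat u))\ge y\bigr)\le2e^{-yz^2/(2e)}.
  \]
  \item $|\E\xi|\le11/(ra)$.
  \item For every convex $\phi\colon\R\to\R$ and $\chi\sim\cN(0,1)$, we have $\E\phi(\xi-\E\xi)\le\E\phi(30\chi/\sqrt a)$.
\end{enumerate}
\end{lemma}

We will also use the following facts about Gaussian vectors. The last one allows us to average the matrices $G_j$, which are not monotone in $j$.

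\begin{lemma}[Gaussian widths]\label{lem:width}
Let $f$ be a seminorm on $\R^d$ and $\eta\sim\cN(0,I_d)$. For $G\succ0$, put $W_f(G)=\E f(G^{-1/2}\eta)$.
\begin{enumerate}[label=(\roman*)]
  \item $f(v)\le2W_f(G)\norm{v}_G$ for all $v\in\R^d$.
  \item If $z>0$ and $\Prob(f(G^{-1/2}\eta)\le z)\ge1/2$, then $W_f(G)\le3z$.
  \item $W_f$ is nonincreasing in the semidefinite order, and for $G_1,\dots,G_J\succ0$ with average $\bar G$,
  \[
    W_f(\bar G)\le\frac1J\sum_{i=1}^JW_f(G_i).
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
The seminorm $\phi=f\circ G^{-1/2}$ is the support function of a symmetric compact convex set. Let $\rho$ be the largest Euclidean norm of a point in that set. Then $\phi$ is $\rho$-Lipschitz, and $\phi(\eta)\ge\rho|\chi|$ for a standard Gaussian $\chi$. Thus $W_f(G)\ge\rho\sqrt{2/\pi}\ge\rho/2$, which gives (i).

In (ii), we have $\Prob(\rho|\chi|\le z)\ge1/2$, and so $\rho\le2z$. The Gaussian Poincar\'e inequality \citep[Theorem~3.20]{blm} bounds the variance of $\phi(\eta)$ by $\rho^2$. Cantelli's inequality then gives $W_f(G)\le z+\rho\le3z$.

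For (iii), recall that enlarging the covariance of a centred Gaussian amounts to adding an independent centred Gaussian. By Jensen's inequality this cannot decrease the mean of a convex function, which proves monotonicity. Now put $F_i=\bar G^{-1/2}G_i\bar G^{-1/2}$. These matrices average to $I$, and $\bar G^{-1/2}F_i^{-1/2}\eta$ has covariance $G_i^{-1}$. Since $x^{-1/2}\ge(3-x)/2$ for $x>0$,
\[
  P:=\frac1J\sum_iF_i^{-1/2}\succeq I,\qquad\text{and hence}\qquad P^2\succeq I.
\]
The covariance of $\bar G^{-1/2}P\eta$ therefore dominates $\bar G^{-1}$. By the triangle inequality,
\[
  W_f(\bar G)\le\E f(\bar G^{-1/2}P\eta)\le\frac1J\sum_i\E f(\bar G^{-1/2}F_i^{-1/2}\eta)=\frac1J\sum_iW_f(G_i).\qedhere
\]
\end{proof}

\begin{proposition}[Discounted elliptical potential]\label{prop:potential}
In every sweep of every stage $k\le K$, at least $7N/8$ draws have $\tau_j=T$. Moreover, if $V$ is the design matrix of the stage,
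\[
  \sum_{j=1}^NG_{j-1}\preceq64d\,V.
\]
\end{proposition}

\begin{proof}
By the matrix determinant lemma,
\[
  \frac{\det G_N}{\det G_0}=e^{-N/32}\prod_{j=1}^N\bigl(1+w_j\norm{A_j}_{G_{j-1}^{-1}}^2\bigr).
\]
Since $w_j\le TL$ and $NT\le8n$, the arithmetic--geometric mean inequality bounds the left side by $(1+8nLb^2)^d\le e^{2d\ell}=e^{N/128}$. Each draw with $\tau_j<T$ contributes a factor of at least $2$ to the product. There are therefore at most $5N/(128\log2)\le N/8$ such draws.

For the second claim, sum $G_j=q^jG_0+\sum_{i\le j}q^{j-i+1}w_iA_iA_i\tran$ over $j$ and use $1-q\ge1/(64d)$.
\end{proof}

In particular, stage $K$ lasts at least $N8^K\ge n$ rounds. It suffices to bound the regret of stages $0,\dots,K$.

The contraction starts once the caps are long enough to estimate the variance of any arm. Let $m=144\gamma^2\kx\wmin$, and let $k_0$ be the least integer with $8^{k_0-S}\ge m$. From stage $k_0$ on, all $S+1$ sweeps are present and all caps are at least $m$. By \eqref{eq:params},
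\begin{equation}\label{eq:k0}
  N8^{k_0}\le C\Lambda\quad\text{with}\quad\Lambda=\frac{\kx d^2\ell^4}{r^2},
  \qquad\text{and}\qquad
  \frac{24\sigma_s}{r}\sqrt{\frac{D\kx}{m}}\le\frac14.
\end{equation}

For $k_0\le k\le K$ and $0\le s\le S$, define a target accuracy and a seminorm by
\[
  \varepsilon_{k,s}=\sigma_s\sqrt{\frac{D}{8^{k-s}\nu_\star}},
  \qquad
  f_{k,s}(v)=\max_{x\in\cX}\frac{|\ip{x}{v}|}{g(x)+E_k+\varepsilon_{k,s}},
\]
and write $\varepsilon_k=\varepsilon_{k,0}$. The seminorm is determined when the stage begins. For draw $j$ of sweep $s$, put
\[
  u_j=\ip{A_j}{\theta_\star},\quad a_j=\tau_j\nu(u_j),\quad y_j=|\ip{A_j}{\zeta_j}|,\quad
  \Gamma_j=\sup_{x\in\cX\setminus\{0\}}\frac{|\ip{x}{G_{j-1}^{-1/2}\eta_j}|}{\norm{x}_{G_{j-1}^{-1}}},
\]
with $\sup\emptyset=0$. Let $\pi_j$ be the probability that $f_{k,s}(\zeta_j)\le96$, given the history before the draw. Let $\cA_k$ be the event that the following hold in every sweep of stage $k$:
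\begin{enumerate}[label=(\alph*)]
  \item for all $j$ and $t\le\tau_j$, if $t(\nu(u_j)\vee\nu(\hat u_{j,t}))\ge\wmin$, then $|\hat u_{j,t}-u_j|<r$;
  \item $\sum_{j=1}^N\Gamma_j^2\le8ND$;
  \item $\sum_{j=1}^N\bigl(\ind{f_{k,s}(\zeta_j)\le96}-\pi_j\bigr)\le N/8$.
\end{enumerate}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-44ne^{-8\ell}$, the event $\cA_k$ holds for all $k_0\le k\le K$.
\end{lemma}

\begin{proof}
Given the past and $A_j$, the first run is an initial segment of $T$ independent samples from $P_{u_j}$. By Lemma~\ref{lem:scalar}(i), each pair $(j,t)$ violates (a) with probability at most $2e^{-N/(2e)}\le2e^{-8\ell}$. There are at most $11n$ such pairs in total.

We have $\Gamma_j\le\norm{\eta_j}_2$. If $\cX$ is finite then, given the past, $\Gamma_j$ is also the largest modulus of at most $|\cX|$ standard Gaussians. The conditional mean of $e^{\Gamma_j^2/4}$ is thus at most $2^{d/2}\wedge\sqrt2|\cX|\le e^D$. By Markov's inequality, (b) fails in a given sweep with probability at most $e^{-ND}\le e^{-8\ell}$. By the Azuma--Hoeffding inequality, (c) fails with probability at most $e^{-N/32}\le e^{-8\ell}$. There are at most $11n$ sweeps.
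\end{proof}

\begin{lemma}[A single draw]\label{lem:draw}
On $\cA_k$, every draw $j$ of sweep $s$ in stage $k$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
  \item $w_j\le ea_j$ and $a_j\ge\wmin/e$.
  \item $g(A_j)\le2y_j+4E_k$, and $|\ip{x}{\zeta_j}|\le\frac32g(x)+y_j+2E_k$ for all $x\in\cX$.
  \item If $\tau_j\ge m$, then $y_j\le3\sigma_s\Gamma_j/\sqrt{a_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Either $w_j\ge\wmin$, or $\tau_j=T\ge m$ and so $a_j\ge\wmin$. In both cases (a) applies at $t=\tau_j$. By \eqref{eq:sc}, $w_j$ and $a_j$ are then within a factor $e$ of each other, which gives (i).

The definition of $E_k$ gives
\[
  \ip{x}{\bar\theta_k}\ge u_\star-\tfrac32g(x)-E_k,\qquad
  \ip{A_j}{\bar\theta_k}\le u_\star-\tfrac12g(A_j)+E_k.
\]
Since $\ip{x}{\bar\theta_k}+|\ip{x}{\zeta_j}|\le\ip{A_j}{\bar\theta_k}+y_j$, it follows that
\[
  |\ip{x}{\zeta_j}|+\tfrac12g(A_j)\le\tfrac32g(x)+y_j+2E_k.
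\]
This gives both parts of (ii), the first by taking $x=x_\star$.

For (iii), let $t=\tau_j-1\ge\tau_j/2$. Then $t\nu(u_j)\ge m/(2\kx)\ge e\wmin$, so (a) and \eqref{eq:sc} give $t\nu(\hat u_{j,t})\ge t\nu(u_j)/e\ge\wmin$. The run did not stop at $t$, so $t\nu(\hat u_{j,t})\norm{A_j}^2_{G_{j-1}^{-1}}<1$. Hence $a_j\norm{A_j}^2_{G_{j-1}^{-1}}\le2e\le9$. Finally, $y_j\le\sigma_s\Gamma_j\norm{A_j}_{G_{j-1}^{-1}}$.
\end{proof}

We now show that a sweep is informative about every arm, including those it never draws. Most of its perturbations are small in the seminorm $f_{k,s}$, which forces many of the matrices $G_j$ to have small width.

\begin{proposition}[Width of the design]\label{prop:design}
On $\cA_k$, the design matrix $V$ of stage $k$ satisfies
\[
  W_{f_{k,s}}(V)\le\frac{288}{\gamma2^s\sqrt p}\qquad\text{for }s=0,\dots,S.
\]
\end{proposition}

\begin{proof}
Fix a sweep $s$ and write $f=f_{k,s}$. By (b), at most $N/8$ draws have $\Gamma_j>8\sqrt D$. By Proposition~\ref{prop:potential}, at least $3N/4$ draws therefore have both $\tau_j=T$ and $\Gamma_j\le8\sqrt D$. Consider such a draw. Treating the cases $g(A_j)\le r$ and $g(A_j)>r$ separately, we see that
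\[
  \frac1{\sqrt{\nu(u_j)}}\le\frac2{\sqrt{\nu_\star}}+\frac{\sqrt{\kx}}{r}\,g(A_j).
\]
Since $T\ge m$, Lemma~\ref{lem:draw}(ii)--(iii) and \eqref{eq:k0} give
\[
  y_j\le24\sigma_s\sqrt{\frac DT}\Bigl(\frac2{\sqrt{\nu_\star}}+\frac{\sqrt{\kx}}r(2y_j+4E_k)\Bigr)
  \le48\varepsilon_{k,s}+\frac{y_j}2+E_k.
\]
Thus $y_j\le96\varepsilon_{k,s}+2E_k$, and the second part of Lemma~\ref{lem:draw}(ii) gives $f(\zeta_j)\le96$.

By (c), $\sum_j\pi_j\ge5N/8$. The set $\cJ=\{j:\pi_j\ge1/2\}$ consequently has at least $N/4$ elements. For $j\in\cJ$, Lemma~\ref{lem:width}(ii) gives $W_f(G_{j-1})\le288/\sigma_s$. Let $\bar G$ be the average of $G_{j-1}$ over $j\in\cJ$. By Proposition~\ref{prop:potential},
\[
  V\succeq\frac{|\cJ|}{64d}\,\bar G\succeq\ell\,\bar G.
\]
Lemma~\ref{lem:width}(iii) now yields $W_f(V)\le W_f(\bar G)/\sqrt\ell\le288/(\sigma_s\sqrt\ell)$, as claimed.
\end{proof}

Each sweep gives its own guarantee for the same estimate $\hat\theta$. Sweep $0$ gives the best accuracy, and later sweeps give worse accuracy with rapidly increasing confidence. Together they control moments, so that no union bound over stages enters the leading term.

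\begin{proposition}[Contraction]\label{prop:contraction}
There are an event $\cE\subset\bigcap_{k=k_0}^K\cA_k$ with $\Prob(\cE)\ge1-\delta/(2n)$ and random variables $U_k\ge0$ with $\norm{U_k}_{L^{2p}}\le C\varepsilon_k$ such that, on $\cE$,
\[
  E_{k+1}\le\frac{E_k}{16}+U_k\qquad\text{for }k_0\le k\le K.
\]
\end{proposition}

\begin{proof}
Fix $k$, and let $j$ range over all $N(S+1)$ draws of the stage. Let $\cD$ be generated by the history before the stage, together with the Gaussian vectors and first-run rewards of the stage. Second-run rewards affect no decision within the stage, so we may generate them last. Thus $A_j,\tau_j,w_j,V,f_{k,s}$ and $\cA_k$ are $\cD$-measurable. Given $\cD$, the $Z_j$ are independent, and $Z_j$ is the scalar estimate of $\tau_j$ independent samples from $P_{u_j}$. We condition on $\cD$ and suppose that $\cA_k$ holds.

Put $\xi_j=(-r)\vee(Z_j-u_j)\wedge r$ and $\bar\xi_j=\E[\xi_j\mid\cD]$. Let $\cB_k$ be the event that $\cA_k$ holds and $|Z_j-u_j|<r$ for all $j$. On $\cB_k$ we have $\hat\theta-\theta_\star=v_0+v_1$, where
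\[
  v_0=V^{-1}\Bigl(\sum_jw_j\bar\xi_jA_j-b^{-2}\theta_\star\Bigr),\qquad
  v_1=V^{-1}\sum_jw_j(\xi_j-\bar\xi_j)A_j.
\]

We first bound the bias $v_0$. Apply Cauchy--Schwarz to the identity $\norm{v_0}_V^2=\sum_jw_j\bar\xi_j\ip{A_j}{v_0}-b^{-2}\ip{\theta_\star}{v_0}$, and then use Lemmas~\ref{lem:scalar}(ii) and~\ref{lem:draw}(i). This gives
\[
  \norm{v_0}_V^2\le1+\sum_jw_j\bar\xi_j^2\le1+N(S+1)\frac{121e^2}{r^2\wmin}\le30^2.
\]
Fix $s$, and write $f=f_{k,s}$ and $W=W_f(V)$. By Lemma~\ref{lem:width}(i), $f(v_0)\le60W$.

For the noise $v_1$, use Lemma~\ref{lem:scalar}(iii) to replace the variables $\xi_j-\bar\xi_j$, one at a time, by independent centred Gaussians of variance $900/a_j$. Since $w_j\le ea_j$, the resulting vector has covariance at most $900eV^{-1}\preceq50^2V^{-1}$. For $z>0$ the function $e^{zf}$ is convex, so with an independent $\eta\sim\cN(0,I_d)$,
\[
  \E[e^{zf(v_1)}\mid\cD]\le\E[e^{50zf(V^{-1/2}\eta)}\mid\cD]\le\exp\bigl(50zW+(100zW)^2/2\bigr).
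\]
The last step is Gaussian concentration \citep[Theorem~5.5]{blm} for $f\circ V^{-1/2}$, which is $2W$-Lipschitz by Lemma~\ref{lem:width}(i). By Chernoff's bound, for $x\ge1$, with conditional probability at least $1-e^{-x}$,
\[
  f(v_0+v_1)\le(110+100\sqrt{2x})W\le252\sqrt x\,W.
\]

Take $x=8\cdot4^sp$. By Proposition~\ref{prop:design}, the right side is at most $252\sqrt8\cdot288/\gamma\le1/16$. By the definitions of $f$ and $E$, any $v$ with $f(v)\le1/16$ satisfies $E(\theta_\star+v)\le(E_k+\varepsilon_{k,s})/16$. Using \eqref{eq:reset} and removing the conditioning, we obtain
\begin{equation}\label{eq:tail}
  \Prob\bigl(\cB_k\cap\{E_{k+1}>E_k/16+\varepsilon_{k,s}\}\bigr)\le e^{-8\cdot4^sp},\qquad s=0,\dots,S.
\end{equation}

Define $U_k=\varepsilon_{k,S}\wedge(E_{k+1}-E_k/16)_+$ on $\cB_k$, and $U_k=0$ elsewhere. Then
\[
  U_k\le\varepsilon_k+\sum_{s=0}^{S-1}\varepsilon_{k,s+1}\ind{U_k>\varepsilon_{k,s}}.
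\]
Since $\varepsilon_{k,s}\le6^s\varepsilon_k$, Minkowski's inequality and \eqref{eq:tail} give
\[
  \norm{U_k}_{L^{2p}}\le\varepsilon_k\Bigl(1+\sum_{s\ge0}6^{s+1}e^{-4\cdot4^s}\Bigr)\le C\varepsilon_k.
\]

Let $\cE$ be the event that, for all $k_0\le k\le K$, both $\cB_k$ and $E_{k+1}\le E_k/16+\varepsilon_{k,S}$ hold. The recursion holds on $\cE$. On $\cA_k$, Lemmas~\ref{lem:scalar}(i) and~\ref{lem:draw}(i) give $\Prob(|Z_j-u_j|\ge r\mid\cD)\le2e^{-N/(2e^2)}\le2e^{-8\ell}$. For $s=S$, the right side of \eqref{eq:tail} is at most $e^{-8\ell}$. There are at most $11n$ draws and at most $11n$ stages. With Lemma~\ref{lem:good}, we conclude that $\Prob(\cE^c)\le77ne^{-8\ell}\le77n(\delta/n)^8\le\delta/(2n)$.
\end{proof}

\begin{lemma}[Regret of a stage]\label{lem:stage}
On $\cA_k$, the regret incurred in stage $k$ is at most
\[
  CN8^k\bigl(\nu_\star\varepsilon_k+\nu_\star E_k+\Delta\ind{E_k>r/8}\bigr)+C\Delta\Lambda/\ell.
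\]
\end{lemma}

\begin{proof}
Draw $j$ of sweep $s$ costs $2\tau_j(\mu(u_\star)-\mu(u_j))$. If $\tau_j<m$, this is at most $2\Delta m$. Otherwise Lemma~\ref{lem:draw}(ii)--(iii) apply, and there are three cases.
\begin{itemize}
  \item If $g(A_j)\le r$, then \eqref{eq:sc} gives $\mu(u_\star)-\mu(u_j)\le e\nu_\star(2y_j+4E_k)$ and $a_j\ge\tau_j\nu_\star/e$. The cost is at most $C(\sigma_s\Gamma_j\sqrt{\nu_\star T}+\nu_\star TE_k)$.
  \item If $g(A_j)>r$ and $E_k>r/8$, the cost is at most $2\Delta T$.
  \item If $g(A_j)>r$ and $E_k\le r/8$, then $y_j>r/4$. Hence $\tau_j\le144\kx\sigma_s^2\Gamma_j^2/r^2$, and the cost is at most $2\Delta$ times this.
\end{itemize}
By (b), $\sum_j\Gamma_j^2\le8ND$ and $\sum_j\Gamma_j\le N\sqrt{8D}$. The sweep therefore costs at most
\[
  CN\Bigl(\sigma_s\sqrt{D\nu_\star T}+\nu_\star TE_k+\Delta T\ind{E_k>r/8}+\Delta m+\frac{\Delta\kx\sigma_s^2D}{r^2}\Bigr).
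\]
Now sum over $s$, with $T=8^{k-s}$. The first term in the bracket equals $2^{-s/2}8^k\nu_\star\varepsilon_k$, and the next two also decay geometrically. By \eqref{eq:k0}, the last term is at most $\Delta m$. Finally, \eqref{eq:params} gives $N(S+1)m\le C\Lambda/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stage $k$ has at most $\frac{16}7N8^k$ rounds. By \eqref{eq:k0}, the stages before $k_0$ together cost at most $C\Delta\Lambda$. This finishes the proof if $k_0>K$.

Otherwise, for $k_0\le k\le K$, set
\[
  E_k'=4b\cdot16^{k_0-k},\qquad E_k''=\sum_{i=k_0}^{k-1}16^{i+1-k}U_i.
\]
On $\cE$, Proposition~\ref{prop:contraction} and \eqref{eq:reset} give $E_k\le E_k'+E_k''$, and hence
\[
  \ind{E_k>r/8}\le16E_k'/r+256(E_k'')^2/r^2.
\]
We have $\sum_kN8^kE_k'\le8bN8^{k_0}\le Cb\Lambda$. Also, $[-b,b]$ contains an interval of length $b\wedge r$ with endpoint $u_\star$, so \eqref{eq:sc} gives $\Delta\ge\nu_\star(b\wedge r)/e$. Thus $\nu_\star b\le e\Delta(1+b/r)$. Summing Lemma~\ref{lem:stage} over at most $\ell$ stages, we find that on $\cE$,
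\[
  R_n\le C\Bigl(1+\frac br\Bigr)\Delta\Lambda+C\,\Xi,\qquad
  \Xi=\sum_{k=k_0}^KN8^k\Bigl(\nu_\star\varepsilon_k+\nu_\star E_k''+\frac{\Delta(E_k'')^2}{r^2}\Bigr).
\]

Since $\varepsilon_i=8^{(k-i)/2}\varepsilon_k$ and $\sqrt8<16$, Minkowski's inequality gives $\norm{E_k''}_{L^{2p}}\le C\varepsilon_k$. The factors of $\ell$ in $N$ and $\sigma_0^2$ cancel, leaving
\[
  N8^k\varepsilon_k^2=256\gamma^2\,dDp/\nu_\star.
\]
Using $N8^K\le8n$ and $1/\nu_\star\le\kx$, we obtain
\[
  \norm{\Xi}_{L^p}\le C\sum_{k=k_0}^K\Bigl(\sqrt{\nu_\star N8^kdDp}+\frac{\Delta\kx dDp}{r^2}\Bigr)
  \le C\sqrt{\nu_\star n\,dDp}+C\Delta\Lambda.
\]
By Markov's inequality, $\Prob(\Xi>e^2\norm{\Xi}_{L^p})\le e^{-2p}=\delta^2\le\delta/2$. Together with $\Prob(\cE^c)\le\delta/(2n)$, this proves the high-probability bound. For the expectation, use $\E\,\Xi\le\norm{\Xi}_{L^p}$, and note that $\cE^c$ contributes at most $n\Delta\,\Prob(\cE^c)\le\Delta$.
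\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abeille et~al.(2021)]{abeille21}
M.~Abeille, L.~Faury and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.

\bibitem[Abeille et~al.(2025)]{abeille25}
M.~Abeille, D.~Janz and C.~Pike-Burke. When and why randomised exploration works (in linear bandits). \emph{ALT}, 2025.

\bibitem[Abeille and Lazaric(2017)]{abeille17}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.

\bibitem[Agrawal and Goyal(2013)]{agrawal}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.

\bibitem[Berkson(1944)]{berkson}
J.~Berkson. Application of the logistic function to bio-assay. \emph{Journal of the American Statistical Association}, 39, 1944.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

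\bibitem[Faury et~al.(2022)]{faury}
L.~Faury, M.~Abeille, K.-S.~Jun and C.~Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.

\bibitem[Filippi et~al.(2010)]{filippi}
S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari. Parametric bandits: the generalized linear case. \emph{NeurIPS}, 2010.

\bibitem[Gopalan(2026)]{gopalan}
A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

\bibitem[Janz et~al.(2024)]{janz}
D.~Janz, S.~Liu, A.~Ayoub and C.~Szepesv\'ari. Exploration via linearly perturbed loss minimisation. \emph{AISTATS}, 2024.

\bibitem[Kitamura et~al.(2026)]{kitamura}
T.~Kitamura, S.~Liu and C.~Szepesv\'ari. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

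\bibitem[Lee et~al.(2024)]{lee}
J.~Lee, S.-Y.~Yun and K.-S.~Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024.

\bibitem[Mason et~al.(2022)]{mason}
B.~Mason, K.-S.~Jun and L.~Jain. An experimental design approach for regret minimization in logistic bandits. \emph{AAAI}, 2022.

\bibitem[Perneczky et~al.(2026)]{perneczky}
T.~Perneczky, M.~Abeille and D.~Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.

\bibitem[Pisier(1986)]{pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Russac et~al.(2019)]{russac}
Y.~Russac, C.~Vernade and O.~Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019.

\bibitem[Stein(1945)]{stein}
C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics}, 16, 1945.

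\bibitem[Thompson(1933)]{thompson}
W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Wagenmaker et~al.(2021)]{wagenmaker}
A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.

\bibitem[Wang(2026)]{wang}
K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

\bibitem[Zhang et~al.(2025)]{zhang}
Y.-J.~Zhang, S.-A.~Xu, P.~Zhao and M.~Sugiyama. Generalized linear bandits: almost optimal regret with one-pass update. \emph{NeurIPS}, 2025. arXiv:2507.11847.

\end{thebibliography}

\appendix

\section{The scalar estimate}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
(i) For $v\in[-B,B]$, let
\[
  \kl(v,u)=\psi(u)-\psi(v)-\mu(v)(u-v)=\int_{u\wedge v}^{u\vee v}|u-x|\,\nu(x)\,\mathrm dx.
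\]
If $v\in(u,B]$, then $\hat u\ge v$ exactly when $\bar Y\ge\mu(v)$. By Chernoff's bound with parameter $v-u$, this has probability at most $e^{-t\kl(v,u)}$. The lower tail is bounded in the same way. The function $\kl(\cdot,u)$ is continuous and is monotone on each side of $u$, so $\Prob(t\kl(\hat u,u)\ge c)\le2e^{-c}$ for all $c>0$.

Suppose $|v-u|\ge z$, where $z\le r$. Restrict the integral to the subinterval of length $z$ next to $u$, or to the one next to $v$. By \eqref{eq:sc},
\[
  \kl(v,u)\ge\frac{z^2}{2e}\bigl(\nu(u)\vee\nu(v)\bigr).
\]
Taking $c=yz^2/(2e)$ proves (i).

(ii) Let $Y^\circ=(\bar Y-\mu(u))/\nu(u)$, which has mean zero and variance $1/a$. If $|\hat u-u|<r$, then no clipping occurs, and $Y^\circ=(\mu(u+\xi)-\mu(u))/\nu(u)$. By \eqref{eq:sc}, $|\xi|\le e|Y^\circ|$, and Taylor's theorem gives
\[
  |\xi-Y^\circ|\le\frac{eM}2\xi^2\le\frac{e^3}{2r}(Y^\circ)^2.
\]
If $|\hat u-u|\ge r$, then $|Y^\circ|\ge r/e$, and so
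\[
  |\xi-Y^\circ|\le r+|Y^\circ|\le\frac{e^2+e}{r}(Y^\circ)^2.
\]
In both cases $|\xi-Y^\circ|\le11(Y^\circ)^2/r$. Taking expectations proves (ii).

(iii) This is a standard symmetrisation argument. Let $\xi'$ be an independent copy of $\xi$. By (i) with $y=a$, and since $|\xi|\le r$, we have $\Prob(|\xi|\ge z)\le2e^{-az^2/(2e)}$ for all $z>0$. For $z\ge10$, it follows that
\[
  \Prob(\sqrt a\,|\xi-\xi'|\ge z)\le4e^{-z^2/(8e)}\le e^{-z^2/50}\le\Prob(10|\chi|\ge z),
\]
where we used $\Prob(|\chi|\ge x)\ge e^{-2x^2}$ for $x\ge1$. Hence $\sqrt a\,|\xi-\xi'|$ is stochastically dominated by $10+10|\chi|$.

The function $h(x)=\frac12\phi(x/\sqrt a)+\frac12\phi(-x/\sqrt a)$ is convex and even, and so is nondecreasing on $[0,\infty)$. By Jensen's inequality and the symmetry of $\xi-\xi'$,
\[
  \E\phi(\xi-\E\xi)\le\E\phi(\xi-\xi')=\E h(\sqrt a\,|\xi-\xi'|)
  \le\tfrac12h(20)+\tfrac12\E h(20|\chi|).
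\]
Since $20\le30\,\E|\chi|$, both $h(20)$ and $\E h(20|\chi|)$ are at most $\E h(30|\chi|)=\E\phi(30\chi/\sqrt a)$.
\end{proof}

\section{Ordinary Thompson sampling}\label{app:plain}

We follow \citet{perneczky} in bounding the optimism deficit by the fluctuations of the sampled optimal value. With a variance bound alone, an arm that is rarely drawn and poorly estimated contributes in proportion to the square root of its probability. With a first-moment bound it contributes in proportion to its probability, and its cost can be moved to the lower-order term.

We use two standard facts. The first is a consequence of the Maurey--Pisier inequality \citep[Theorem~2.2]{pisier}: for Lipschitz $F\colon\R^d\to\R$, $\eta\sim\cN(0,I_d)$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:pisier}
  \E|F(\eta)-\E F(\eta)|^i\le(\pi/2)^i\,\E\norm{\nabla F(\eta)}_2^i.
\end{equation}
For the second, let $\E_{t-1}$ condition on everything before $\eta_t$ is drawn, including $\cX_t$. If $(z_t)$ is an adapted sequence in $[0,1]$, then each of the inequalities
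\begin{equation}\label{eq:convert}
  \sum_{t=1}^nz_t\le2\sum_{t=1}^n\E_{t-1}z_t+\ell,\qquad
  \sum_{t=1}^n\E_{t-1}z_t\le2\sum_{t=1}^nz_t+2\ell
\end{equation}
holds with probability at least $1-\delta$. This follows from Markov's inequality and the bounds $\E_{t-1}e^{z_t}\le e^{2\E_{t-1}z_t}$ and $\E_{t-1}e^{-z_t}\le e^{-\E_{t-1}z_t/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Write
\[
  J_t=\ip{X_t}{\theta_t},\quad g_t=u_{\star,t}-\ip{X_t}{\theta_\star},\quad
  v_t=\ip{X_t}{\hat\theta_t},\quad h_t=\norm{X_t}_{H_{t-1}^{-1}}\le1,
\]
and let $\cC_t$ be the event $\norm{\hat\theta_t-\theta_\star}_{H_t}\le\beta$. Let $x_{\star,t}$ be an optimal arm in round $t$. On $\cC_{t-1}$,
\[
  J_t-u_{\star,t}\ge\ip{x_{\star,t}}{\theta_t-\theta_\star}
  \ge\beta\ip{x_{\star,t}}{H_{t-1}^{-1/2}\eta_t}-\beta\norm{x_{\star,t}}_{H_{t-1}^{-1}}.
\]
So $J_t\ge u_{\star,t}$ with conditional probability at least $\Prob(\chi\ge1)\ge1/7$, where $\chi\sim\cN(0,1)$.

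As a function of $\eta_t$, the value $J_t$ is convex and Lipschitz, with gradient $\beta H_{t-1}^{-1/2}X_t$ almost everywhere. Let $J_t'$ be a conditionally independent copy of $J_t$. On $\cC_{t-1}$, for $i\in\{1,2\}$, inequality \eqref{eq:pisier} gives
\begin{equation}\label{eq:deficit}
  \E_{t-1}(u_{\star,t}-J_t)_+^i\le7\,\E_{t-1}|J_t'-J_t|^i\le7(\pi\beta)^i\,\E_{t-1}h_t^i.
\end{equation}
Define $\omega_t=(u_{\star,t}-J_t)_+\wedge2\beta\Gamma$ on $\cC_{t-1}$, and $\omega_t=0$ elsewhere.

With probability at least $1-2\delta$, all the events $\cC_t$ hold and $\norm{\eta_t}_2\le\Gamma$ for all $t\le n$. In that case $\norm{\theta_t-\theta_\star}_{H_{t-1}}\le2\beta\Gamma$. Since $H_{t-1}\succeq I$, the truncation in $\omega_t$ is then inactive, and
\[
  g_t\le\omega_t+2\beta\Gamma h_t.
\]
Let $c_t\in[0,1]$ be predictable. Apply the first part of \eqref{eq:convert} to $c_t(\omega_t/(2\beta\Gamma))^i$, then \eqref{eq:deficit}, and then the second part of \eqref{eq:convert} to $c_th_t^i$. Outside a further event of probability at most $2\delta$,
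\begin{equation}\label{eq:gaps}
  \sum_tc_tg_t^i\le C(\beta\Gamma)^i\Bigl(\sum_tc_th_t^i+\ell\Bigr).
\end{equation}
We use this twice, with $(i,c_t)=(2,1)$ and with $(i,c_t)=(1,\nu_{\star,t}/L)$. The total failure probability is at most $6\delta$.

Since $\lambda\ge L$, we have $\nu(v_t)h_t^2\le1$. The elliptical potential lemma \citep[Lemma~19.4]{ls} gives
\[
  \sum_t\nu(v_t)h_t^2\le2d\log\Bigl(1+\frac{nL}{\lambda d}\Bigr)\le2d\ell,
  \qquad\text{and so}\qquad \sum_th_t^2\le2\kappa d\ell.
\]
On $\cC_t$, we have $|u_{\star,t}-v_t|\le g_t+\beta h_t$, because $H_t\succeq H_{t-1}$. By \eqref{eq:gaps} with $i=2$,
\begin{equation}\label{eq:squares}
  \sum_tg_t^2+\sum_t(u_{\star,t}-v_t)^2\le C\beta^2\Gamma^2\kappa d\ell.
\end{equation}
Considering whether or not $|u_{\star,t}-v_t|\le r$, we get from \eqref{eq:sc} that
\[
  \nu_{\star,t}\le\sqrt{e\,\nu_{\star,t}\,\nu(v_t)}+\frac Lr|u_{\star,t}-v_t|.
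\]
Multiply by $h_t$, sum over $t$, and apply Cauchy--Schwarz to each of the two sums. This gives
\begin{equation}\label{eq:firstorder}
  \sum_t\nu_{\star,t}h_t\le\Bigl(2ed\ell\sum_t\nu_{\star,t}\Bigr)^{1/2}+\frac{CL\beta\Gamma\kappa d\ell}{r}.
\end{equation}
Finally, $|\nu'|\le L/r$ on $[-b,b]$, so Taylor's theorem gives
\[
  R_n\le\sum_t\nu_{\star,t}g_t+\frac L{2r}\sum_tg_t^2.
\]
By \eqref{eq:gaps} with $i=1$, the first sum is at most $C\beta\Gamma(\sum_t\nu_{\star,t}h_t+L\ell)$. Substituting \eqref{eq:firstorder} and \eqref{eq:squares} completes the proof.
\end{proof}

\end{document}
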